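# ZERO DUALITY GAP FOR CONVEX PROGRAMS: WHICH SUBSPACES MUST BE TESTED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero duality gap criterion of Champion and of Ernst & Volle imposes on the constraints one identity for each closed linear subspace. We determine how far this family of identities can be reduced, and how much a partial verification proves. In a normed space of dimension at least two, a family of closed subspaces suffices if and only if every countable subset of every closed hyperplane $H$ lies in a member of the family contained in $H$. If the space is moreover separable, the criterion may fail on one prescribed hyperplane and on no other closed subspace.

In $\mathbb R^n$, $n\ge4$, verifying the criterion on lines confines the unit linear objectives with a gap to a set of zero $(n-2)$-dimensional measure. After verification on all subspaces of dimension $n-3$, this set can still have Hausdorff dimension $n-2$ and topological dimension $n-3$, even for a single $C^\infty$ constraint. After verification in dimension $n-2$, it is countable. For semialgebraic feasible sets, in contrast, the sharp bound on its dimension drops by one at each step.

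## 1. Introduction

Champion [5], Ban & Song [1] and Ernst & Volle [7] characterized the convex constraints which give a zero duality gap for every qualified objective function. Their criteria require an identity to be verified along each member of an infinite family of subspaces. Our aim is to find out which of these verifications can be omitted, and how many gaps can go unnoticed when too many are omitted.

We begin with the setting and the known results.

### 1.1. Convex programs and their gap sets

Let $X$ be a real Hausdorff locally convex space with dual $X^*$, and $Y$ a normed space ordered by a closed convex pointed cone $S$. By a *constraint* we mean a proper, $S$-convex and $S$-lower semi-continuous mapping $g:X\to Y\cup\{\infty_Y\}$, in the sense of [7], whose feasible set $A=[g\le_S0]$ is non-empty.

Given a proper convex function $f$ which is finite somewhere on $A$, the program $P(f,g)$ and its dual $D(f,g)$ have the values
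$$\operatorname{Inf}P(f,g)=\inf_Af,\qquad \operatorname{Sup}D(f,g)=\sup_{\lambda\in S^+}\ \inf_{x\in\operatorname{dom}g}\big(f(x)+\langle\lambda,g(x)\rangle\big),$$
where $S^+$ is the positive dual cone of $S$.

The *Courant-Beltrami mapping* of $g$ is $p(x)=\operatorname{dist}(g(x),-S)$, with $p=+\infty$ outside $\operatorname{dom}g$. Put $A_\varepsilon=[p\le\varepsilon]$. By [7, Subsection 1.1, Proposition 1 and Theorem 1], $p$ is convex and lower semi-continuous, $A=p^{-1}(0)$, and
$$\operatorname{Sup}D(f,g)=\lim_{\varepsilon\downarrow0}\ \inf_{A_\varepsilon}f .$$
Denote by $\sigma_C$ the support function of a set $C$. For $b\in X^*$ we then have
$$-\operatorname{Inf}P(-b,g)=\sigma_A(b),\qquad h^\diamond(b):=-\operatorname{Sup}D(-b,g)=\inf_{\varepsilon>0}\sigma_{A_\varepsilon}(b).\tag{1}$$
The sublinear function $h^\diamond\ge\sigma_A$ is the one studied by Jeyakumar & Li [10].

**Definition 1.** The *gap set* of $g$ is $\Delta(g)=\{b\in X^*:h^\diamond(b)>\sigma_A(b)\}$. When $X=\mathbb R^n$, we denote by $G(g)$ its intersection with the unit sphere $\mathbb S^{n-1}$.

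**Remark 1.** A non-negative continuous convex function $p$ which vanishes somewhere is a constraint with $(Y,S)=(\mathbb R,\mathbb R_+)$, and is its own Courant-Beltrami mapping. All our examples are of this kind.

### 1.2. The subspace criterion: theorems by Champion, Ban & Song and Ernst & Volle

**Definition 2.** The constraint $g$ *passes the test on* a closed linear subspace $L$ of $X$ if
$$\overline{A+L}=\bigcap_{\varepsilon>0}\overline{A_\varepsilon+L}.\tag{2}$$
Otherwise it *fails the test on* $L$.

**Theorem [Ernst & Volle].** *For a constraint $g$, the following statements are equivalent.*

*(i) $P(f,g)$ has a zero duality gap for every proper convex $f$ which is finite and continuous at a point of $A$.*

*(ii) $\Delta(g)=\emptyset$.*

*(iii) $g$ passes the test on every closed linear subspace.*

This is contained in [7, Theorems 3 and 4]. Champion [5] had proved the equivalence of (i) and (iii) for normed spaces, finitely many scalar constraints and lower semi-continuous objectives.

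Ban & Song [1] treated normed spaces and cones with interior points, and showed that closed hyperplanes suffice. They use the sets $[g\le_Sy]$, $y\in\operatorname{int}S$, which give the same intersection in (2). Hyperplanes suffice in the proof of [7] as well. In what follows, a hyperplane of $X$ always passes through the origin.

### 1.3. Asymptotes and faces: a theorem by Larman

A failure of (2) is an asymptotic phenomenon. The dimensions of the asymptotes of a convex set were studied by Klee [11], and Ernst & Volle [8] used asymptotes to describe the feasible sets in $\mathbb R^n$ which never produce a gap. For semidefinite systems, Lourenço, Muramatsu & Tsuchiya [13] bounded the dimension of an affine subspace witnessing weak infeasibility. The dual counterpart of such a dimension is a number of facial reduction steps, in the sense of Borwein & Wolkowicz [3] and Sturm [18].

We shall apply this dual point of view to the barrier cone of $A$. It leads to the following result of [12], for which another proof is given by Caravenna & Daneri [4]. We write $\mathcal H^d$ for the $d$-dimensional Hausdorff measure.

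**Theorem [Larman, 1971].** *Let $K\subset\mathbb R^n$ be a compact convex set with non-empty interior. The union of the relative boundaries of the proper exposed faces of $K$ has zero $\mathcal H^{n-1}$-measure.*

### 1.4. Plan and scope of the paper

The subspace criterion raises three questions which, to our knowledge, have not been answered.

a) Hyperplanes are the largest proper subspaces, and one may hope to exchange some of them for smaller ones.

*Which families of closed subspaces can replace the family of all closed subspaces in the criterion?*

b) In $\mathbb R^n$ the tests form a hierarchy indexed by $k=\dim L$. The level $k=0$ is passed by every constraint, and the level $k=n-1$ is conclusive.

*How small is the gap set of a constraint which passes all the tests of dimension $k$?*

c) *Are the resulting bounds attained, and what becomes of the last non-conclusive level in infinite dimension?*

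Theorem 2 answers a) for all constraints on a normed space. On a locally convex space, it answers a) for the constraints whose Courant-Beltrami mapping is finite and continuous at some point. Theorems 3 and 4 answer b) and the first part of c). For $n\ge4$ they give the following table, in which every bound is sharp.

| Dimension tested | $G(g)$ in general | $G(g)$ for semialgebraic $A$ |
|---|---|---|
| $k=0$ | may be an $(n-2)$-sphere | dimension $\le n-2$ |
| $1\le k\le n-3$ | $\mathcal H^{n-2}$-null, but may have Hausdorff dimension $n-2$ and topological dimension $n-3$ | dimension $\le n-2-k$ |
| $k=n-2$ | countable, possibly infinite | finite |
| $k=n-1$ (known) | empty | empty |

Finally, Theorem 5 shows that the countability statement fails in every infinite-dimensional separable normed space. All the examples come from one construction, described in Section 2.

## 2. Constraints with a prescribed gap set

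### 2.1. The dual form of the test

**Lemma 1.** *Let $g$ be a constraint and $L$ a closed subspace, with annihilator $L^\perp\subset X^*$.*

*(i) $g$ passes the test on $L$ if and only if every $x\in X$ with $\langle\cdot,x\rangle\le h^\diamond$ on $L^\perp$ satisfies $\langle\cdot,x\rangle\le\sigma_A$ on $L^\perp$.*

*(ii) If $g$ fails the test on $L$, there is $b\in\Delta(g)\cap L^\perp$ such that $g$ fails it on every closed subspace between $L$ and $\ker b$.*

*Proof of Lemma 1:* For a non-empty convex set $C$, the separation theorem shows that $x\in\overline{C+L}$ if and only if $\langle\cdot,x\rangle\le\sigma_C$ on $L^\perp$. Together with (1), this proves (i).

If the test fails on $L$, take $x$ with $\langle\cdot,x\rangle\le h^\diamond$ on $L^\perp$, and $b\in L^\perp$ with $\langle b,x\rangle>\sigma_A(b)$. Then $b\in\Delta(g)$, and the same $x$ and $b$ work for any closed subspace between $L$ and $\ker b$. $\square$

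### 2.2. Gaps at extreme points

The next result turns the test into a question about the sections of a convex set. Topological terms in $X^*$ refer to the weak$^*$ topology.

**Proposition 1.** *Let $e\in X$, and let $K\subset\{b\in X^*:\langle b,e\rangle=1\}$ be closed, convex and equicontinuous, with more than one point. Let $w:K\to[0,1]$ be upper semi-continuous, and assume that $Z=w^{-1}(0)$ consists of extreme points of $K$. Define*
$$p(x)=\sup_{b\in K}\ \max\{0,\ \langle b,x\rangle-1,\ w(b)\langle b,x\rangle\}.\tag{3}$$
*Then $p$ is convex and Lipschitz for the continuous seminorm $\sup_{b\in K}|\langle b,\cdot\rangle|$, and its feasible set is a cone with non-empty interior. Moreover:*

*(i) $\Delta(p)=\{tz:t>0,\ z\in Z\}$, and the duality gap of $P(-z,p)$ equals $1$ for each $z\in Z$;*

*(ii) $p$ fails the test on $L$ if and only if $K\cap L^\perp=\{z\}$ for some $z\in Z$.*

*Proof of Proposition 1:* Convexity and the Lipschitz property are clear from (3). The non-extreme points of $K$ are dense in $K$, and $w$ is positive at them. Hence
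$$A=\{x:\langle b,x\rangle\le0\ \ \forall b\in K\},$$
and $-e$ is an interior point of this cone. Since $K$ is compact and does not contain $0$, the cone $\mathbb R_+K$ is closed. By the bipolar theorem, $\sigma_A$ equals $0$ on $\mathbb R_+K$ and $+\infty$ elsewhere.

For $x\in A_\varepsilon$ and $b\in K$ we have $\langle b,x\rangle\le1+\varepsilon$ and $w(b)\langle b,x\rangle\le\varepsilon$. Thus $h^\diamond=0$ on $K\setminus Z$, and $h^\diamond\le1$ on $Z$.

To obtain the opposite inequality, fix $z\in Z$. Take $\varepsilon>0$ small enough for the compact set $[w\ge\varepsilon]$ to be non-empty, and let $F$ be its closed convex hull. By Milman's theorem, the extreme points of $F$ lie in $[w\ge\varepsilon]$. Since $z$ is extreme in $K\supset F$ and $w(z)=0$, it follows that $z\notin F$.

The set $C=[0,1]K+\mathbb R_+F$ is closed and convex, and contains $0$. A point $x$ of its polar $C^\circ$ satisfies $\langle\cdot,x\rangle\le1$ on $K$ and $\langle\cdot,x\rangle\le0$ on $F$. Consequently $C^\circ\subset A_\varepsilon$.

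Suppose that $\sigma_{A_\varepsilon}(z)\le t$ for some $t\in(0,1)$. Then $z/t\in C^{\circ\circ}=C$, so
$$z=\alpha b+\beta b',\qquad b\in K,\quad b'\in F,\quad 0\le\alpha\le t,\quad\beta\ge0 .$$
Evaluation at $e$ gives $\alpha+\beta=1$, whence $\beta>0$. As $z$ is extreme, $z=b'\in F$, a contradiction. Therefore $h^\diamond(z)=1$, and (i) follows.

If $K\cap L^\perp=\{z\}$ with $z\in Z$, then $h^\diamond=+\infty$ on $L^\perp\setminus\mathbb R_+z$. So $\langle\cdot,e\rangle\le h^\diamond$ on $L^\perp$, whereas $\langle z,e\rangle=1>\sigma_A(z)$. By Lemma 1, the test fails.

In every other case, each point of $Z\cap L^\perp$ is an endpoint of an open segment contained in $(K\setminus Z)\cap L^\perp$. If $\langle\cdot,x\rangle\le h^\diamond$ on $L^\perp$, then $\langle\cdot,x\rangle\le0$ on $(K\setminus Z)\cap L^\perp$, and hence on $K\cap L^\perp$. Thus $\langle\cdot,x\rangle\le\sigma_A$ on $L^\perp$, and the test is passed. $\square$

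**Remark 2.** Any $G_\delta$ subset $Z$ of $K$ consisting of extreme points can be used. Write $K\setminus Z=\bigcup_{j\ge1}F_j$ with $F_j$ closed, and take $w=\sup_j2^{-j}\mathbf 1_{F_j}$.

### 2.3. Lexicographic corners

To hide a gap, we need extreme points which few affine subspaces can isolate. We obtain them from nested square roots, a device reminiscent of the chain of inequalities in Sturm's example [18].

Set $\sqrt t=-\infty$ for $t\in[-\infty,0)$. To a finite or infinite real sequence $(\alpha_j)$ we associate
$$s_0=0,\qquad s_j=\alpha_j+\sqrt{s_{j-1}}.\tag{4}$$
The extended square root is concave, non-decreasing and upper semi-continuous. So if the $\alpha_j$ are continuous concave functions of a parameter, then $s_j$ and $\sqrt{s_j}$ are concave and upper semi-continuous.

**Lemma 2.** *Let $\alpha_i$ be the first non-zero term of $(\alpha_j)$. Then $s_j=0$ for $j<i$, and $s_i=\alpha_i$. If moreover $0<t\le1/4$, $|\alpha_j|\le t$ for all $j$, and $\alpha_i\ge4t^2$, then $s_j\ge4t^2$ for all $j\ge i$.*

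*Proof of Lemma 2:* The first assertion is immediate. If $s_{j-1}\ge4t^2$, then $s_j\ge-t+2t=t\ge4t^2$, and the second follows by induction. $\square$

In $\mathbb R^k$, take $\alpha_j=y_j$ and put
$$Q_k=\{y:|y|\le1,\ s_1(y)\ge0,\dots,s_k(y)\ge0\},\qquad Q_0=\{0\}.$$
This set is compact, convex and semialgebraic, and contains $0$. Lemma 2 gives two further properties.

**(L1)** Every non-zero element of $Q_k$ is lexicographically positive, that is, its first non-zero coordinate is positive. In particular, $0$ is an extreme point of $Q_k$.

**(L2)** Every line through $0$ contains a non-zero element of $Q_k$.

## 3. Sufficient families of subspaces: an answer to question a)

For a continuous seminorm $q$, we denote by $\operatorname{cl}_qL$ the closure of $L$ with respect to $q$.

**Theorem 1.** *Let $q$ be a continuous seminorm on $X$, let $z\in X^*\setminus\{0\}$ satisfy $|z|\le q$, and put $H=\ker z$. Let $M$ be a countable subset of $H$ on which $q$ does not vanish identically. There is a $q$-Lipschitz convex constraint $p:X\to\mathbb R_+$ with $\Delta(p)=\{tz:t>0\}$ which fails the test on $L$ if and only if*
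$$L\subset H\quad\text{and}\quad M\subset\operatorname{cl}_qL.\tag{5}$$

*Proof of Theorem 1:* Choose $e$ with $\langle z,e\rangle=1$. After rescaling its elements, list $M$ as $(e_j)_{j\ge1}$ with $q(e_j)\le1$, allowing repetitions. For $y\in X^*$, put $\|y\|_q=\sup\{\langle y,x\rangle:q(x)\le1\}$, and define $s_j(y)$ by (4) with $\alpha_j=\langle y,e_j\rangle$. The set
$$Q=\Big\{y\in X^*:\ \langle y,e\rangle=0,\ \ \|y\|_q\le1,\ \ \|y\|_q\le\tfrac1j+\sqrt{s_j(y)}\ \ \forall j\ge1\Big\}$$
is closed, convex and equicontinuous, and contains $0$.

If $y\in Q$ vanishes on $M$, then $\|y\|_q\le1/j$ for all $j$, so $y=0$. For any other $y\in Q$, the first non-zero $\langle y,e_j\rangle$ is positive, by Lemma 2. Hence $0$ is an extreme point of $Q$.

Conversely, let $\langle y,e\rangle=0$, $\|y\|_q=1$ and $y\notin M^\perp$. Change the sign of $y$ if necessary, so that the first non-zero value $\langle y,e_i\rangle$ is positive. For $0<t\le\min\{1/i,\langle y,e_i\rangle/4\}$, Lemma 2 gives $s_j(ty)=0$ for $j<i$ and $\sqrt{s_j(ty)}\ge2t$ for $j\ge i$. Thus $ty\in Q$. We have proved that, whenever $\langle y,e\rangle=0$,
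$$\mathbb Ry\cap Q\ne\{0\}\iff\|y\|_q<\infty\ \text{ and }\ y\notin M^\perp.\tag{6}$$

Replacing $y$ by $y-\langle y,e\rangle z$ affects neither its $q$-continuity nor its values on $H$. By the Hahn-Banach theorem, some $q$-continuous functional does not vanish on $M$. Hence (6) shows that $Q\ne\{0\}$.

Apply Proposition 1 to $K=z+Q$ and to the continuous function $w(z+y)=\sum_j2^{-j}|\langle y,e_j\rangle|$, whose zero set is $\{z\}$. The resulting constraint fails the test on $L$ exactly when $z\in L^\perp$ and $Q\cap L^\perp=\{0\}$. By (6), this means that $L\subset H$ and that every $q$-continuous functional vanishing on $L$ vanishes on $M$. The Hahn-Banach theorem turns this condition into (5). $\square$

These examples are the only obstructions to reducing the criterion.

**Theorem 2.** *Let $\dim X\ge2$, and let $\mathcal L$ be a family of closed subspaces of $X$. The following statements are equivalent.*

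*(i) If a constraint passes the test on every $L\in\mathcal L$, and its Courant-Beltrami mapping is finite and continuous at some point, then its gap set is empty.*

*(ii) For every continuous seminorm $q$, closed hyperplane $H$ and countable set $M\subset H$, some $L\in\mathcal L$ satisfies (5).*

*When $X$ is normed, they are also equivalent to each of the following.*

*(iii) Every constraint which passes the test on every $L\in\mathcal L$ has an empty gap set.*

*(iv) For every closed hyperplane $H$ and countable set $M\subset H$, some $L\in\mathcal L$ satisfies $M\subset L\subset H$.*

*Proof of Theorem 2:* (i) $\Rightarrow$ (ii) Enlarging $q$ and $M$ only strengthens (5). Since $H\neq\{0\}$, we may therefore assume the hypotheses of Theorem 1. The constraint provided by that theorem has a gap, so it fails the test on some $L\in\mathcal L$. This $L$ satisfies (5).

(iv) $\Rightarrow$ (iii) We use the almost feasible points which appear in the proof of [7, Theorem 3]. Let $b\in\Delta(g)$, and choose $\alpha$ with $\sigma_A(b)<\alpha<h^\diamond(b)$. On the convex set $A_{1/j}$, the functional $b$ takes values on both sides of $\alpha$. Pick $x_j\in A_{1/j}$ with $\langle b,x_j\rangle=\alpha$.

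Put $H=\ker b$ and $M=\{x_j-x_1:j\ge1\}$, and take $L\in\mathcal L$ with $M\subset L\subset H$. Then $x_1\in A_{1/j}+L$ for every $j$. On the other hand, $x_1\notin\overline{A+L}$, because $b\le\sigma_A(b)<\alpha$ on that set. So $g$ fails the test on $L$.

(ii) $\Rightarrow$ (i) The Courant-Beltrami mapping is bounded above by some $c>0$ on a ball $U$ of a continuous seminorm $q$. For $a\in A$ and $0<\lambda<1$, convexity gives $(1-\lambda)a+\lambda U\subset A_{\lambda c}$. Thus each $A_{1/j}$ has a non-empty convex $q$-interior $O_j$, and every point of $A_{1/j}$ can be approached along a segment lying in $O_j$.

In the preceding argument we may therefore choose $x_j\in O_j$. If $L\in\mathcal L$ satisfies (5), then $x_1+L$ meets every $O_j$, and the test fails on $L$ as before.

Finally, (iii) $\Rightarrow$ (i) is obvious, and (ii) $\Rightarrow$ (iv) follows by taking for $q$ the norm. $\square$

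**Corollary 1.** *Let $X$ be a normed space with $\dim X\ge2$.*

*(i) Suppose that $X$ is separable. For each closed hyperplane $H$, some Lipschitz convex constraint fails the test on $H$ and passes it on every other closed subspace. Thus a family satisfies statement (iii) of Theorem 2 if and only if it contains all the closed hyperplanes.*

*(ii) The separable closed subspaces always satisfy that statement. In particular, no hyperplane is needed when $X$ is not separable.*

*Proof of Corollary 1:* For (i), apply Theorem 1 with $M$ dense in $H$, and use Theorem 2. Assertion (ii) follows from statement (iv) of Theorem 2. $\square$

In separable normed spaces, Ban & Song's family is therefore the smallest sufficient one.

## 4. What a partial test proves: an answer to question b)

In this section $X=\mathbb R^n$ is identified with its dual, and $\operatorname{ri}$ denotes relative interior. For a convex cone $B$ containing $0$, not necessarily closed, put
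$$D_k(B)=B\setminus\bigcup_{\dim L\le k}\operatorname{ri}(B\cap L^\perp).$$
This set is invariant under positive dilations.

**Lemma 3.** *Let $0\le k\le n-1$, let $g$ pass the test on all subspaces of dimension $k$, and let $B=\operatorname{dom}\sigma_A$ be the barrier cone of $A$. Then $\Delta(g)\subset D_k(B)$.*

*Proof of Lemma 3:* Clearly $\Delta(g)\subset B$. By Lemma 1(ii), $g$ passes the test on every $L$ with $\dim L\le k$. For such an $L$, Lemma 1(i) says that the restrictions of $h^\diamond$ and $\sigma_A$ to $L^\perp$ have the same linear minorants. Both restrictions are proper and sublinear, and the second is lower semi-continuous. So the second is the closure of the first.

A proper convex function agrees with its closure on the relative interior of the domain of the closure [15, Theorem 7.4 and Corollary 7.4.1]. Hence $h^\diamond=\sigma_A$ on $\operatorname{ri}(B\cap L^\perp)$. $\square$

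**Theorem 3.** *Let $n\ge3$ and $0\le k\le n-2$. Let $g$ be a constraint on $\mathbb R^n$ which passes the test on all subspaces of dimension $k$.*

*(i) If $k\ge1$, then $\mathcal H^{n-2}(G(g))=0$, and the topological dimension of $G(g)$ is at most $n-3$.*

*(ii) If $k=n-2$, then $G(g)$ is countable.*

*(iii) If $A$ is semialgebraic, then $G(g)$ lies in a semialgebraic set of dimension at most $n-2-k$.*

*Proof of Theorem 3:* By Lemma 3, it is enough to estimate $D_k(B)$, where $B=\operatorname{dom}\sigma_A$.

(i) We claim that $\mathcal H^{n-1}(D_1(B))=0$. If $B$ has empty interior, this follows from $D_1(B)\subset B\setminus\operatorname{ri}B$.

Otherwise, consider the compact convex sets
$$B_m=\{b:|b|\le m,\ \sigma_A(b)\le m\}.$$
They increase to $B$, and have interior points for large $m$. Let $b\in D_1(B)$. Since $b\notin\operatorname{int}B$, some hyperplane $v^\perp$ supports $B$ at $b$. The choice $L=\mathbb Rv$ shows that $b\notin\operatorname{ri}(B\cap v^\perp)$.

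For large $m$, the proper exposed face $B_m\cap v^\perp$ of $B_m$ contains $b$ and has the same affine hull as $B\cap v^\perp$. So $b$ lies in the relative boundary of this face. Larman's theorem, applied to the sets $B_m$, proves the claim.

By Eilenberg's inequality [14, Theorem 7.7], an $\mathcal H^{n-1}$-null set meets almost every sphere centered at $0$ in an $\mathcal H^{n-2}$-null set. For $D_1(B)$ this then holds for the unit sphere, by dilation invariance. The last assertion follows from Szpilrajn's theorem [9, Chapter VII]: a separable metric space of zero $\mathcal H^{d+1}$-measure has topological dimension at most $d$.

(ii) Let $B$ be any convex cone containing $0$ in a space $E$ of finite dimension at least $2$. Call a non-zero $b\in B$ *exceptional* if $b\notin\operatorname{ri}(B\cap V)$ for every two-dimensional subspace $V$ containing $b$. The non-zero points of $D_{n-2}(B)$ are exceptional. We prove, by induction on $\dim E$, that the exceptional points lie on countably many rays.

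In a plane they lie on at most two rays. Let $\dim E\ge3$, and let $b$ be exceptional. For each plane $V$ containing $0$ and $b$, the set $B\cap V$ spans $V$; otherwise it would be a ray or a line with $b$ in its relative interior. So $B$ has interior points, and $b$ is not one of them.

Let $W$ be a hyperplane supporting $B$ at $b$. The same observation shows that $B\cap W$ spans $W$. Also, $b$ is exceptional for the cone $B\cap W$ in $W$.

It remains to see that only countably many supporting hyperplanes $W$ are spanned by $B\cap W$. The sets $\operatorname{ri}(B\cap W)$ belonging to such hyperplanes are pairwise disjoint subsets of the boundary of $B$. Fix $b_0\in\operatorname{int}B$. Then the sets
$$\{b_0+t(c-b_0):\ c\in\operatorname{ri}(B\cap W),\ 0<t<1\}$$
are non-empty, open and pairwise disjoint. There are therefore countably many of them, and the induction is complete.

(iii) We use the Tarski-Seidenberg theorem and the standard properties of semialgebraic dimension [2, Chapters 2 and 9]. The cone $B$ is semialgebraic, and so is $D_k(B)$. We show by induction on $k$ that
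$$\dim D_k(B)\le\dim B-k-1\tag{7}$$
for every semialgebraic convex cone $B$ containing $0$. A negative bound means that the set is empty.

For $k=0$, the set in question is $B\setminus\operatorname{ri}B$, and (7) is clear. Let $k\ge1$, $E=\operatorname{span}B$ and $m=\dim E$. Denote by $N$ the set of unit vectors $v\in E$ with $\langle\cdot,v\rangle\le0$ on $B$. Every $b\in D_k(B)$ is orthogonal to some $v\in N$. Then $b\in D_{k-1}(B\cap v^\perp)$, since $(B\cap v^\perp)\cap L^\perp=B\cap(L+\mathbb Rv)^\perp$.

Partition $N$ into finitely many semialgebraic $C^1$ manifolds, and let $N'$ be one of them, of dimension $\ell$. If $v\in N'$ and $b\in B\cap v^\perp$, then $\langle b,\cdot\rangle$ attains its maximum over $N'$ at $v$. So $b$ is orthogonal to $v$ and to the tangent space of $N'$ at $v$, which is an $\ell$-dimensional subspace of $E\cap v^\perp$. Hence $\dim(B\cap v^\perp)\le m-1-\ell$.

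By the induction hypothesis, the semialgebraic set
$$\{(v,b):v\in N',\ b\in D_{k-1}(B\cap v^\perp)\}$$
has fibers of dimension at most $m-1-\ell-k$ over $N'$. Its dimension is thus at most $m-1-k$. Projecting on the second factor proves (7). Since $D_k(B)$ is dilation invariant, intersecting it with the unit sphere lowers the bound by one. $\square$

## 5. Gaps which escape a partial test: an answer to question c)

### 5.1. Smooth constraints and subsets of a cylinder

We first observe that smoothness costs nothing in finite dimension.

**Lemma 4.** *For every Lipschitz convex constraint $p:\mathbb R^n\to\mathbb R_+$ there is a $C^\infty$ convex constraint $\tilde p:\mathbb R^n\to\mathbb R_+$ with the same feasible set and the same function $h^\diamond$. In particular, $p$ and $\tilde p$ have the same gap set and pass the same tests.*

*Proof of Lemma 4:* Mollification with an even kernel gives $C^\infty$ convex functions $p_j$ with $p\le p_j\le p+2^{-j}$. Let $\theta$ be a $C^\infty$, convex, non-decreasing function which vanishes exactly on $(-\infty,0]$ and satisfies $\theta(t)\le\max\{t,0\}$. Put
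$$\tilde p=\sum_{j\ge1}c_j\,\theta(p_j-2^{-j}),$$
where $0<c_j\le2^{-j}$ is so small that the $j$-th term has $C^j$-norm at most $2^{-j}$ on the ball of radius $j$.

Then $\tilde p$ is $C^\infty$ and convex, and $c_j\theta(p-2^{-j})\le\tilde p\le p$ for all $j$. Thus every sub-level set of positive height of either function contains such a set of the other. The conclusion follows from (1) and Lemma 1. $\square$

From now on we identify $\mathbb R^{n-1}$ with $\mathbb R^{n-1}\times\{1\}\subset\mathbb R^n$, and use Proposition 1 with $e$ the last basis vector.

Let $0\le k\le n-2$ and $r=n-1-k$. For a compact subset $T$ of the cylinder $\mathbb S^{r-1}\times\mathbb R^k\subset\mathbb R^{n-1}$, write $T_u=\{a:(u,a)\in T\}$. Denote by $Z(T)$ the set of the pairs $(u,a)\in T$ for which $a$ is the lexicographic minimum of $T_u$.

**Proposition 2.** *For every non-empty compact $T\subset\mathbb S^{r-1}\times\mathbb R^k$, there is a Lipschitz convex constraint $p$ of the form (3) which passes the test on all subspaces of dimension at most $k$, and satisfies*
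$$\Delta(p)=\{t(z,1):t>0,\ z\in Z(T)\}.$$
*If $T=\mathbb S^{r-1}\times\{0\}$, then $p$ can be taken semialgebraic.*

*Proof of Proposition 2:* Let $K$ be the convex hull of the compact set
$$\big\{(u'/2,\ a+y)+v:\ (u',a)\in T,\ \ y\in Q_k,\ \ v\in\mathbb R^{n-1},\ |v|\le1/2\big\}.$$
For $u\in\mathbb S^{r-1}$, the functional $\langle(u,0),\cdot\rangle$ is at most $1$ on this set. Equality holds exactly when $u'=u$ and $v=(u/2,0)$. So, if $T_u\ne\emptyset$, this functional exposes the face $\{u\}\times\operatorname{conv}(T_u+Q_k)$ of $K$.

By (L1), the lexicographic minimum of $T_u$ is also that of $\operatorname{conv}(T_u+Q_k)$, and is therefore an extreme point of it. Thus $Z(T)$ consists of extreme points of $K$.

Let $\Lambda$ be the $\sigma$-compact set of lexicographically positive vectors of $\mathbb R^k$. Then $Z(T)=T\setminus(T+\{0\}\times\Lambda)$, which is a $G_\delta$ set. Proposition 1 and Remark 2 now give a constraint $p$ with the required gap set.

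Let $\dim L\le k$, and suppose that $L^\perp$ contains $(z,1)$, where $z=(u,a)\in Z(T)$. The trace of $L^\perp$ on $\mathbb R^{n-1}\times\{1\}$ has the form $z+V$, with $V$ a subspace of $\mathbb R^{n-1}$ of dimension at least $r$. There are two cases.

If $V\not\subset(u,0)^\perp$, then $z+V$ meets the interior of the ball with center $(u/2,a)$ and radius $1/2$. This ball lies in $K$ and has $z$ on its boundary.

If $V\subset(u,0)^\perp$, then $V$ and $\{0\}\times\mathbb R^k$ lie in a common space of dimension $r+k-1$, so they share a line. By (L2), $V$ contains a vector $(0,y)$ with $0\ne y\in Q_k$, and $z+(0,y)\in K$.

In both cases $K\cap L^\perp$ has a second point. By Proposition 1(ii), $p$ passes the test on every subspace of dimension at most $k$.

When $T=\mathbb S^{r-1}\times\{0\}$, we have $Z(T)=T$, and may take $w=\min\{1,\operatorname{dist}(\cdot,T)\}$. Then $K$, $w$ and $p$ are semialgebraic. $\square$

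### 5.2. Sharpness in finite dimension

For a non-decreasing function $\varphi:(0,\infty)\to(0,\infty)$, let $\mathcal H^\varphi$ be the Hausdorff measure with gauge $\varphi$. We shall also need the following classical result [6, Section 1.8].

**Theorem [Mazurkiewicz].** *Let $\Omega\subset\mathbb R^d$ be open and connected, and let $Z\subset\Omega$ have topological dimension at most $d-2$. Then any two points of $\Omega\setminus Z$ lie in a compact connected subset of $\Omega\setminus Z$.*

**Theorem 4.** *Let $n\ge3$.*

*(i) Suppose that $n\ge4$ and that $\varphi(\rho)/\rho^{n-2}\to\infty$ as $\rho\downarrow0$. There is a $C^\infty$ convex constraint $p:\mathbb R^n\to\mathbb R_+$ which passes the test on all subspaces of dimension at most $n-3$, while $\mathcal H^\varphi(G(p))>0$ and $G(p)$ has topological dimension $n-3$.*

*(ii) There is a $C^\infty$ convex constraint $p:\mathbb R^n\to\mathbb R_+$ which passes the test on all subspaces of dimension at most $n-2$, while $G(p)$ is countably infinite.*

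*(iii) For each $0\le k\le n-2$, there is a semialgebraic Lipschitz convex constraint $p:\mathbb R^n\to\mathbb R_+$ which passes the test on all subspaces of dimension at most $k$, while $G(p)$ is a sphere of dimension $n-2-k$.*

*In all these examples the feasible set is a cone with non-empty interior, and every non-zero gap of a linear objective is finite.*

*Proof of Theorem 4:* (i) Put $m=n-3\ge1$. We construct two compact subsets $T_1$ and $T_2$ of $[0,1]\times[0,1]^m$, one for each of the two conclusions.

The first is obtained by a standard restriction of binary digits. Choose positive integers $N_j$ with $N_{j+1}\ge N_j+2$ and
$$\varphi(2^{-\nu-1})\,2^{(m+1)\nu}\ge4^j\qquad\text{for all integers }\nu\ge N_j.\tag{8}$$
Consider the sequences $\omega=(\omega_i)_{i\ge1}$ of zeros and ones with $\omega_{N_j+1}=0$ for all $j$, and put
$$t(\omega)=\sum_{i\ge1}\omega_i2^{-i},\qquad a_l(\omega)=\sum_{i\ge1}\omega_{N_{(i-1)m+l}}\,2^{-i}\quad(1\le l\le m).$$
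Let $T_1$ be the compact set of all the points $(t(\omega),a(\omega))$. Every admissible $\omega$ has infinitely many zeros, so $t(\omega)$ determines $\omega$. Thus each non-empty fiber of $T_1$ over $[0,1]$ is a single point.

Choose the unrestricted digits independently and uniformly, and let $\mu$ be the resulting non-atomic probability measure on $T_1$. Fix $\nu\ge N_1$, and let $J$ be the number of indices $j$ with $N_j\le\nu$.

Up to a null event, membership in a given half-open dyadic cube of side $2^{-\nu}$ prescribes the first $\nu$ digits of $t$ and of each $a_l$. This fixes at least $\nu-J$ unrestricted digits of $\omega$ in positions up to $\nu$, and at least $m\nu-J$ in later positions. By (8), the $\mu$-measure of the cube is at most
$$4^J\,2^{-(m+1)\nu}\le\varphi(2^{-\nu-1}).\tag{9}$$

For the second set we borrow the device by which Rubin, Schori & Walsh [17] construct totally disconnected spaces of large dimension. Let $\mathcal C$ be the family of the compact subsets of $[0,1]^{m+1}$ whose projection on the first coordinate is $[0,1]$. It is compact in the Hausdorff metric. Hence there is a continuous surjection $t\mapsto C_t$ from the Cantor set $I\subset[0,1]$ onto $\mathcal C$. The set
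$$T_2=\{(t,a):t\in I,\ (t,a)\in C_t\}$$
is compact, and has a non-empty fiber over each $t\in I$. The set $Z_2$ of the lexicographic minima of its fibers therefore meets every member of $\mathcal C$.

We claim that $Z_2$ has topological dimension at least $m$. If not, apply Mazurkiewicz's theorem in $\Omega=(-1,2)\times(0,1)^m$. It gives a compact connected subset of $\Omega\setminus Z_2$ containing points with first coordinates $-1/2$ and $3/2$. The intersection of this set with $[0,1]^{m+1}$ belongs to $\mathcal C$ and misses $Z_2$, a contradiction.

Now place $T_1$ and $T_2$ over two disjoint arcs of $\mathbb S^1$:
$$T=\{(\cos t,\sin t,a):(t,a)\in T_1\}\cup\{(-\cos t,-\sin t,a):(t,a)\in T_2\}.$$
Proposition 2, with $k=m$ and $r=2$, followed by Lemma 4, provides a $C^\infty$ constraint $p$ which passes the required tests. The set $G(p)$ contains a homeomorphic copy of $Z_2$. In view of Theorem 3(i), its topological dimension is exactly $n-3$.

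The set $G(p)$ also contains $\Phi(T_1)$, where $\Phi(t,a)$ is the unit vector in the direction of $(\cos t,\sin t,a,1)$. On $[0,1]^{m+1}$, the map $\Phi$ is injective and has a Lipschitz inverse, say with constant $\kappa$.

Let $U\subset\mathbb S^{n-1}$ have diameter in $[2^{-\nu-1},2^{-\nu})$, with $\nu\ge N_1$. Then $\Phi^{-1}(U)$ meets at most $(\kappa+2)^{m+1}$ dyadic cubes of side $2^{-\nu}$. By (9), its outer $\mu$-measure is at most $(\kappa+2)^{m+1}\varphi(\operatorname{diam}U)$. Summing over any sufficiently fine countable cover of $\Phi(T_1)$, we obtain
$$\mathcal H^\varphi(G(p))\ge(\kappa+2)^{-m-1}>0 .$$

(ii) Take distinct unit vectors $u_j\in\mathbb R^{n-1}$ converging to a vector $u_\infty$ different from all of them. The numbers
$$\varepsilon_j=\tfrac12\inf_{i\ne j}\big(1-\langle u_i,u_j\rangle\big)$$
are positive and tend to $0$. Let $R_j$ be an orthogonal map sending the first basis vector to $-u_j$, and put $K_j=u_j+\varepsilon_jR_jQ_{n-1}$. Let $K$ be the convex hull of the compact set $\{u_\infty\}\cup\bigcup_jK_j$.

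The functional $\langle u_j,\cdot\rangle$ is at most $1$ on $K_j$, by (L1). It is strictly less than $1$ at $u_\infty$ and on every $K_i$ with $i\ne j$. The face of $K$ which it exposes thus contains $u_j$ and lies in $K_j$. By (L1) again, $u_j$ is an extreme point of $K$. By (L2), every line through $u_j$ contains a second point of $K$.

Apply Proposition 1 and Remark 2 to the $G_\delta$ set $Z=\{u_j:j\ge1\}$. The resulting constraint has countably infinitely many gap directions, and fails the test only on the hyperplanes $(u_j,1)^\perp$. Lemma 4 makes it $C^\infty$.

(iii) Apply Proposition 2 to $T=\mathbb S^{n-2-k}\times\{0\}$.

The final assertion follows from Proposition 1 and Lemma 4. $\square$

**Remark 3.** Taking $\varphi(\rho)=\rho^{n-2}\log(1/\rho)$ for small $\rho$ in (i) gives a set $G(p)$ of Hausdorff dimension $n-2$. The case $k=0$ of (iii) shows that Theorem 3(i) needs the hypothesis $k\ge1$.

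**Remark 4.** Smoothness cannot be strengthened to analyticity. By Rockafellar's theorem on faithfully convex programs [16], a feasible finite system of real-analytic convex inequalities on $\mathbb R^n$ has no gap for any linear objective.

### 5.3. Infinite dimension

By Theorem 3(ii), a constraint on $\mathbb R^n$ which fails the test only on hyperplanes fails it on at most countably many of them. Our last result shows that this is a finite-dimensional fact.

**Theorem 5.** *Let $X$ be an infinite-dimensional separable normed space. There is a Lipschitz convex constraint $p:X\to\mathbb R_+$ which fails the test on continuum many closed hyperplanes, and passes it on every closed subspace which is not a hyperplane.*

*Proof of Theorem 5:* Choose a biorthogonal system $(e_j,e_j^*)_{j\ge0}$ in $X\times X^*$ such that the $e_j$ are unit vectors spanning a dense subspace. Take $\delta_j>0$ with $\sum_{j\ge1}\delta_j\|e_j^*\|\le1$. For $b\in X^*$, define $s_j(b)$ by (4) with
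$$\alpha_j(b)=\delta_j-|\langle b,e_j\rangle|,\qquad j\ge1.$$
The set
$$K=\{b\in X^*:\ \langle b,e_0\rangle=1,\ \ \|b-e_0^*\|\le2,\ \ s_j(b)\ge0\ \ \forall j\ge1\}$$
is convex, bounded and weak$^*$ closed. The function $w=\sum_{j\ge1}2^{-j}\min\{1,|\alpha_j|\}$ is weak$^*$ continuous. Since the $e_j$ span a dense subspace, its zero set in $K$ is
$$Z=\Big\{e_0^*+\sum_{j\ge1}\omega_j\delta_je_j^*:\ \omega_j\in\{-1,1\}\Big\}.$$

Fix $z\in Z$, with signs $(\omega_j)$, and a unit vector $y\in X^*$ with $\langle y,e_0\rangle=0$. Let $i\ge1$ be the first index with $\langle y,e_i\rangle\ne0$. Change the sign of $y$ if necessary, so that $c=-\omega_i\langle y,e_i\rangle$ is positive. For small $t>0$ we have
$$\alpha_j(z\pm ty)=0\ \ (j<i),\qquad\alpha_i(z\pm ty)=\pm ct,\qquad|\alpha_j(z\pm ty)|\le t\ \ (j\ge1).$$
By Lemma 2, $z-ty\notin K$ and $z+ty\in K$ for all small $t>0$. The first relation shows that $z$ is an extreme point of $K$. The second shows that every subspace of $X^*$ of dimension at least two which contains $z$ contains another point of $K$.

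Proposition 1, with $e=e_0$, now gives a Lipschitz convex constraint which fails the test exactly on the hyperplanes $\ker z$, $z\in Z$. These are pairwise distinct, since $\langle z,e_0\rangle=1$ for all $z\in Z$. $\square$

## References

[1] L. Ban, W. Song, Duality gap of the conic convex constrained optimization problems in normed spaces, *Math. Program.* 119 (2009), 195–214.

[2] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[3] J. M. Borwein, H. Wolkowicz, Regularizing the abstract convex program, *J. Math. Anal. Appl.* 83 (1981), 495–530.

[4] L. Caravenna, S. Daneri, The disintegration of the Lebesgue measure on the faces of a convex function, *J. Funct. Anal.* 258 (2010), 3604–3661.

[5] T. Champion, Duality gap in convex programming, *Math. Program.* 99 (2004), 487–498.

[6] R. Engelking, *Dimension Theory*, North-Holland, 1978.

[7] E. Ernst, M. Volle, Zero duality gap for convex programs: a general result, preprint.

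[8] E. Ernst, M. Volle, Zero duality gap for convex programs: a generalization of the Clark–Duffin theorem, *J. Optim. Theory Appl.* 158 (2013), 668–686.

[9] W. Hurewicz, H. Wallman, *Dimension Theory*, Princeton University Press, 1941.

[10] V. Jeyakumar, G. Y. Li, New dual constraint qualifications characterizing zero duality gaps of convex programs and semidefinite programs, *Nonlinear Anal.* 71 (2009), e2239–e2249.

[11] V. Klee, Asymptotes and projections of convex sets, *Math. Scand.* 8 (1960), 356–362.

[12] D. G. Larman, On a conjecture of Klee and Martin for convex bodies, *Proc. London Math. Soc.* (3) 23 (1971), 668–682.

[13] B. F. Lourenço, M. Muramatsu, T. Tsuchiya, A structural geometrical analysis of weakly infeasible SDPs, *J. Oper. Res. Soc. Japan* 59 (2016), 241–257.

[14] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.

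[15] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[16] R. T. Rockafellar, Ordinary convex programs without a duality gap, *J. Optim. Theory Appl.* 7 (1971), 143–148.

[17] L. R. Rubin, R. M. Schori, J. J. Walsh, New dimension-theory techniques for constructing infinite-dimensional examples, *General Topology Appl.* 10 (1979), 93–102.

[18] J. F. Sturm, Error bounds for linear matrix inequalities, *SIAM J. Optim.* 10 (2000), 1228–1248.
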